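\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Rn}{R_{\downarrow}}
\newcommand{\nf}{{\downarrow}}
\newcommand{\csu}{\mathrm{csu}}
\newcommand{\Irr}{\mathsf{Irr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\CF}{\mathsf{generate\_rw\_th}}
\newcommand{\sat}{\mathsf{saturate}}
\newcommand{\simp}{\mathsf{simplify}}
\newcommand{\spl}{\mathsf{split}}
\newcommand{\genO}{\mathsf{gen}_{\mathrm{ord}}}
\newcommand{\genF}{\mathsf{gen}_{\mathrm{free}}}

\title{Verifying the Finite Variant Property beyond finite equivalence classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Finite Variant Property reduces unification modulo an equational theory $E$ to unification modulo a background theory. Cheval and Fontaine prove it automatically by generating a rewrite theory that mimics $E$. Their theorem needs a background theory that has finite equivalence classes and is compatible with a total reduction order, and it does not say when the procedure terminates.

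We show that their procedure is unsound without the first assumption, and we give one that does not need it. For every background theory with such an order and a finitary unification algorithm, our procedure terminates \emph{exactly} when one finite rule set mimics $E$ for all orders that satisfy the given constraints. This includes every case covered by their theorem. If a single computable order is given as input instead, no complete procedure exists.

A second procedure works modulo any theory with a finitary general unification algorithm, such as Exclusive-Or or Abelian groups with a homomorphism. This theory need not be compatible with an order. The procedure is sound whenever its optional normalising rules are decreasing and headed by free symbols. It is complete when these rules also give unique normal forms for $E$ modulo the background theory.
\end{abstract}

\section{Introduction}

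Verifiers for cryptographic protocols, such as ProVerif, Tamarin and Maude-NPA, describe each primitive by equations. To find the messages that an attacker can make a participant accept, they compute unifiers modulo these equations. Users may supply equations of their own, so a generic method is needed. The usual one rests on the \emph{finite variant property} (FVP) of Comon-Lundh and Delaune~\cite{CD}: the normal forms of all instances of a term are described by finitely many patterns, modulo a background theory such as associativity and commutativity (AC).

The FVP is well understood when a convergent rewrite system is given. It can then be confirmed by folding variant narrowing~\cite{ESM,CME}, and background theories with infinitary unification have been studied too~\cite{Mes}. With an empty background theory, it is equivalent to finiteness of the forward closure and is undecidable~\cite{BGLN}. In related work, Erbatur, Marshall and Ringeissen~\cite{EMR} obtain hierarchical unification procedures for a class of extensions of a base theory that have a finite closure by paramodulation. Blanchet, Abadi and Fournet~\cite{BAF} treat convergent theories and linear theories, without a background theory.

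The closest work is that of Cheval and Fontaine~\cite{CF}. Their procedure $\CF$ takes arbitrary equations $E$, a background theory $B$ and normalising rules $\Rn$. Their main theorem \cite[Thm.~5]{CF} assumes that $B$ has finite equivalence classes. It states that an output without extra variables on right-hand sides \emph{mimics} $E$ modulo $B$, for every $B$-strong reduction order compatible with $\Rn$. This implies the FVP.

Three questions remain. The authors leave open whether finite equivalence classes are needed. They also ask for a procedure that works modulo a larger theory $A$ with no compatible order. An example is Exclusive-Or with a homomorphism (XORh), which lacks the FVP modulo AC~\cite{CD}. Finally, their theorem gives no guarantee of termination when a mimicking rule set exists.

\subsubsection*{Our contributions} We address all three questions.
\begin{itemize}
\item We show that $\CF$ can return a wrong answer when $B$ has infinite classes (Proposition~\ref{prop:counter}).
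\item We give a procedure that is sound for every $B$ with a unification algorithm and a compatible total order. It terminates if and only if one rule set mimics $E$ for all orders that respect the input constraints (Theorem~\ref{th:ord}). This uniform version of the FVP is therefore semi-decidable, with no convergence assumption. The procedure succeeds in every case covered by \cite[Thm.~5]{CF} (Corollary~\ref{cor:compare}).
\item We show that uniformity cannot be dropped: mimicking for one order, given by a program, is not semi-decidable (Proposition~\ref{prop:single}).
\item We give a procedure modulo any theory $A$ with a general unification algorithm (Theorem~\ref{th:free}). It is sound for every $E$, provided its normalising rules, if any, are decreasing and headed by symbols outside $A$. It is complete when these rules give unique normal forms for $E$ modulo $A$. It also terminates on a class of theories with unorientable equations.
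\end{itemize}

In place of the proof transformations of~\cite{CF}, we build a model of $E$ on candidate normal forms, an idea that goes back to van der Waerden~\cite{vdW}. Reasoning from general properties of an order follows Martin and Nipkow~\cite{MN}, and obtaining well-foundedness from Kruskal's theorem follows Dershowitz~\cite{Der}. Our treatment of free symbols uses the abstraction and constant elimination ideas of Schmidt-Schau\ss~\cite{SS} and of Baader and Schulz~\cite{BS}.

\subsubsection*{Outline} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:closed} gives a criterion for mimicking and a saturation loop. Sections~\ref{sec:ord} and~\ref{sec:free} derive the two procedures from it, and Section~\ref{sec:discussion} discusses their limits. The longer proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Terms and equational theories}

Terms are built from a finite signature $\F$ and from countably infinite sets of variables and names. A term is \emph{ground} if it has no variable. An \emph{equational theory} is a finite set of equations without names. Throughout, $B\subseteq A\subseteq E$ are equational theories and $E$ is non-trivial. In~\cite{CF}, $B$ and $A$ are written $E_\downarrow$ and $E_{\mathcal A}$. We write $E^\pm$ for the ordered pairs obtained by reading the equations of $E$ in both directions.

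Equality modulo a theory survives the replacement of names by terms. Hence a term that is $E$-equal to a name or a variable must contain it.

A \emph{unification algorithm} for $A$ computes a finite complete set $\csu_A(\Pi)$ of unifiers for every finite system $\Pi$ of equations between terms. Since names are allowed, it also decides equality and matching modulo $A$. It is \emph{general} if $\Pi$ may contain additional function symbols. We take the new variables of unifiers to be fresh, and the unifiers of a system without names to be without names.

\subsection{Ordering terms}

A \emph{$B$-order} is a strict well-order $>$ on ground terms modulo $B$ such that $s>t$ implies $C[s]>C[t]$ for all ground contexts $C$. We write $s\ge t$ for ``$s>t$ or $s=_Bt$''. Well-foundedness and totality give $C[t]\ge t$. The order \emph{respects} a set $K$ of pairs of terms without names if $s\sigma>t\sigma$ for all $(s,t)\in K$ and all ground $\sigma$.

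The \emph{$B$-strong} reduction orders of~\cite{CF} are $B$-compatible, total on ground terms modulo $B$, and stable under order-preserving renamings of names. Such an order restricts to a $B$-order, which respects every rule that it orients.

For a ground term $t$, let $\overline t$ be a least term $A$-equal to $t$, and let $t\nf$ be a least term $E$-equal to $t$. We call $t$ \emph{normal} if $t=_Bt\nf$. Names are normal, and so are the subterms of a normal term.

\subsection{Rewrite theories}

A \emph{rule} is a pair $f(\vec\ell)\to r$ without names such that $f(\vec\ell)=_Er$. Its \emph{components} are the terms $\vec\ell,r$. It is \emph{proper} if every variable of $r$ occurs in $\vec\ell$. An \emph{instance} of it is any $f(\vec d)\to e$ with $\vec d=_A\vec\ell\sigma$ and $e=_Ar\sigma$ for some $\sigma$.

A \emph{rule set} is a set of rules that contains the set $\Id$ of identity rules $f(\vec x)\to f(\vec x)$. We write $f(\vec d)\rhd_Re$ if $f(\vec d)\to e$ is an instance of a rule of $R$.

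\begin{definition}
A rule set $R$ is \emph{adequate} for a $B$-order $>$ if $f(\vec t)\rhd_Rf(\vec t)\nf$ for all $f\in\F$ and all normal $\vec t$. It \emph{mimics $E$ modulo $A$ for $>$} if it is also finite and all its rules are proper.
\end{definition}

Let $>$ be $B$-strong and compatible with a finite set $\Rn$ of rules. Then $R$ mimics $E$ in our sense exactly when $(>,R,\Rn,B,A)$ is a rewrite theory that mimics $E$ in the sense of \cite[Defs.~2--4]{CF}. The only apparent difference is that condition \textbf{M3} there also covers terms that become normal when their variables are replaced by distinct fresh names. Those names can be turned back into variables. Consequently $E$ then has the FVP modulo $A$, and a unification algorithm for $A$ yields one for $E$ \cite[Cor.~1 and Thm.~3]{CF}.

\section{Closed rule sets}
\label{sec:closed}

\subsection{A criterion for adequacy}

Fix a rule set $R$ and a ground substitution $\sigma$. The \emph{values} under $\sigma$ of a term without names are defined from the leaves up. The values of a variable $x$ are the ground terms $A$-equal to $x\sigma$. The values of $f(\vec t)$ are the ground $e$ with $f(\vec d)\rhd_Re$, where each $d_i$ is a value of $t_i$. Thanks to the identity rules, $t\sigma$ is always a value of $t$.

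A ground term $f(\vec d)$ is a \emph{call} of $s$ under $\sigma$ in two cases:
\begin{itemize}
\item $s=f(\vec s)$ and each $d_i$ is a value of $s_i$;
\item $s$ is a variable and $f(\vec d)\rhd_Rs\sigma$.
\end{itemize}

\begin{definition}
A \emph{domain} for a $B$-order is a set $I$ of ground terms that is closed under $=_A$ and contains all normal terms.
\begin{itemize}
\item $R$ is \emph{total} on $I$ if for all $f\in\F$ and $\vec d$ in $I$ there is $e\in I$ with $f(\vec d)\rhd_Re$.
\item $R$ is \emph{closed} on $I$ under a pair $(s,t)$ if $f(\vec d)\rhd_Re$ whenever $\vec d,e$ are in $I$ and, under some $\sigma$, $f(\vec d)$ is a call of $s$ and $e$ is a value of $t$.
\end{itemize}
\end{definition}

\begin{theorem}
\label{th:criterion}
Let $I$ be a domain for $>$. A rule set, finite or not, that is total on $I$ and closed on $I$ under $E^\pm$ is adequate for $>$.
\end{theorem}

\begin{proof}
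Well-order the $A$-classes in $I$ by $[s]\preceq[t]$ iff $\overline s\le\overline t$. Interpret $f$ on these classes by letting $f^M(\vec d)$ be the least class of an $e\in I$ with $f(\vec d)\rhd_Re$. Let $M$ be the subalgebra generated by the names.

We show that $M$ satisfies $E$. Let $(s,t)\in E^\pm$, and let $s^M,t^M$ be the interpretations of $s,t$ under an assignment into $M$. They are $E$-equal, and $t^M$ is a value of $t$. If $s^M$ is the class of a name, then $s^M\preceq t^M$ because names are normal. Otherwise $s^M=f^M(\vec d)$ for some call $f(\vec d)$ of $s$. When $s$ is a variable, this uses that $M$ is generated by the names. Closure gives $f(\vec d)\rhd_Rt^M$, and again $s^M\preceq t^M$. By symmetry, $s^M=t^M$.

Next, $t^M=[t]$ for every normal $t$. Indeed, induction on $t$ and the identity rules give $t^M\preceq[t]$, and no smaller class is $E$-equal to $t$. For normal $\vec t$ we conclude that
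$f^M(\vec t)=f(\vec t)^M=(f(\vec t)\nf)^M=[f(\vec t)\nf]$.
\end{proof}

The operations need not be monotone for $\preceq$, and the $A$-classes may be infinite. This is what removes the restrictions on the background theory.

\subsection{Saturation}

Closure can be enforced by unification, as in the open evaluation of~\cite{BAF,CF}. Let $R$ be finite and let $s=_Et$.

At each non-variable position of $t$, and each non-variable position of $s$ other than the root, choose a fresh copy of a rule of $R$ with the same head symbol. The \emph{output} of such a position is the right-hand side of its rule. The output of a variable position is the variable. Let $\Pi$ equate the arguments of each chosen rule with the outputs of the positions just below it, and let $v$ be the output at the root of $t$.

If $s$ is not a variable, let $f$ be its head and let $\vec u$ be the outputs of its arguments. If $s$ is a variable, choose one more fresh copy $f(\vec u)\to r$ of a rule and add $r=s$ to $\Pi$. The \emph{consequences} of $(s,t)$ are the pairs
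\[
f(\vec u)\theta\to v\theta,\qquad\theta\in\csu_A(\Pi),
\]
over all choices. There are finitely many. They are rules, since under $\theta$ each output is $E$-equal to the subterm at its position. A call $f(\vec d)$ of $s$ and a value $e$ of $t$ under the same substitution provide a unifier of one such $\Pi$. So $f(\vec d)\to e$ is an instance of a consequence.

Let $P$ be a finite set of pairs of $E$-equal terms, and let $\simp$ return finite sets of rules. The loop is as follows.
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{Function} $\sat(P,R)$\\
\>\textbf{repeat}\\
\>\>$N:=\bigcup\{\simp(\rho,R)\mid\rho\text{ a consequence of }P\}$\\
\>\>$R:=R\cup N$\\
\>\textbf{until} $N=\emptyset$\\
\>\textbf{return} $R$
\end{tabbing}

We call $\simp$ \emph{safe} for $I$ if every instance of $\rho$ with components in $I$ is an instance of a rule of $R\cup\simp(\rho,R)$.

\begin{lemma}
\label{lem:sat}
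If $\simp$ is safe for $I$, then the union of all stages of a run, finite or infinite, is closed on $I$ under $P$.
\end{lemma}

\begin{proof}
A call $f(\vec d)$ and a value $e$ use finitely many rules, all present at some stage. Then $f(\vec d)\to e$ is an instance of a consequence at that stage, and safety applies.
\end{proof}

\section{Generating rewrite theories modulo an ordered theory}
\label{sec:ord}

In this section $A=B$, as in \cite[Thm.~5]{CF}, and $B$ has a unification algorithm. Its classes may be infinite. For example, $B$ may be AC with a unit. A $B$-order is then obtained by simplifying with the unit law and comparing in an AC-order~\cite{Rub} in which the unit is least.

\subsection{Infinite equivalence classes}

\begin{proposition}
\label{prop:counter}
Theorem~5 of~\cite{CF} is false without the assumption of finite equivalence classes.
\end{proposition}

\begin{proof}
Take a unary symbol $f$, constants $a,b$, the theory $B=\{f(x)=x\}$, the rules $\Rn=\{f(a)\to b\}$ and no further equation. Compare ground terms after erasing $f$, with $b$ below $a$ and $a$ below the names. This order is $B$-strong and compatible with $\Rn$.

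The procedure first normalises $\{f(a)\to b\}$, by steps recalled in Appendix~\ref{app:compare}. The argument $a$ is $B$-equal to $f(a)$, so \textsc{NormL} rewrites it to a term $B$-equal to $b$. Both resulting rules have $B$-equal sides and are deleted. No overlap remains, and the output is $\Id$. It is not adequate, because $a\nf=_Bb$.
\end{proof}

\subsection{The procedure}

The input is $E$, $B$ and a recursively enumerable set $K$ of ordering constraints. One may take $K=\Rn$, or the set of all pairs without names that a given path order orients.

A run is parametrised by a finite rule set $L$. Let $P(L)$ consist of $E^\pm$ and of all pairs
\[
(f(\vec x)\theta,\;r\theta)
\]
where $f\in\F$, $(\ell\to r)\in L$, $\vec x$ is fresh and $\theta\in\csu_B(f(\vec x)=\ell)$. The identity rules of $L$ take part in this definition.

Let $\Gamma(L,K)$ be the first-order theory with equality, over $\F$, $<$ and a unary predicate $\Irr$, with the following universally quantified axioms:
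\begin{itemize}
\item the equations of $B$;
\item $<$ is a strict linear order, each $f\in\F$ is strictly increasing in each argument, and $x_i\le f(\vec x)$;
\item $t<s$, for each $(s,t)\in K$;
\item $\Irr(f(\vec x))\Rightarrow\Irr(x_i)$;
\item $\Irr(\ell)\Rightarrow\ell\le r$, for each $(\ell\to r)\in L$.
\end{itemize}

\begin{definition}
A rule $f(\vec u)\to v$ is \emph{redundant} in a finite rule set $R$ if $\Gamma(L,K)$ entails
\[
\Irr(v)\wedge\bigwedge_i\Irr(u_i)\ \Rightarrow\bigvee_{(f(\vec\ell)\to r)\in R}\exists\vec z\,(\vec u=\vec\ell\wedge v=r),
\]
where $\vec z$ are the variables of $f(\vec\ell)\to r$, renamed apart.
\end{definition}

Redundancy is semi-decidable, by the completeness theorem for first-order logic. Let $\simp_k(\rho,R)$ be $\emptyset$ if $\rho$ is an instance of a rule of $R$, or if $k$ steps of proof search show that it is redundant in $R$. Otherwise let it be $\{\rho\}$.

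The procedure $\genO(E,B,K)$ interleaves the runs $\sat(P(L),L)$ with $\simp_k$, for all finite rule sets $L$ and all $k$. This is effective because $=_E$ is recursively enumerable. It returns the first result whose rules are all proper.

\begin{theorem}
\label{th:ord}
Let $B\subseteq E$, with $E$ non-trivial, and let $B$ have a unification algorithm. Let $K$ be recursively enumerable and respected by at least one $B$-order.
\begin{enumerate}
\item Any output of $\genO(E,B,K)$ mimics $E$ modulo $B$ for every $B$-order that respects $K$.
\item The procedure terminates if and only if some rule set mimics $E$ modulo $B$ for every $B$-order that respects $K$.
\end{enumerate}
\end{theorem}

\subsubsection*{Comparison with earlier procedures} By item~2, no procedure with the guarantee of item~1 terminates more often. In particular we have the following (proof in Appendix~\ref{app:compare}).

\begin{corollary}
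\label{cor:compare}
Under the hypotheses of Theorem~\ref{th:ord}, $\genO$ terminates in each of the following cases.
\begin{enumerate}
\item $B$ has finite classes, $\Rn\subseteq K$, and $\CF$ returns, for $E$, $\Rn$ and $B$, a set without extra variables on right-hand sides.
\item $K$ contains a rewrite system that is $B$-convergent for $E$, and some rule set mimics $E$ modulo $B$ for one $B$-order that respects $K$.
\end{enumerate}
\end{corollary}

In the second case, the user need not know the convergent system.

\subsection{Overview of the proof of Theorem~\ref{th:ord}}

Fix a $B$-order. Let $I_L$ be the set of ground terms that are not $B$-equal to any $C[\ell\sigma]$ with $(\ell\to r)\in L$ and $\ell\sigma>r\sigma$. This is a domain, and it is closed under subterms. The proof rests on two lemmas, proved in Appendix~\ref{app:ord}.

\begin{lemma}
\label{lem:totalB}
A rule set that is closed on $I_L$ under $P(L)$ is total on $I_L$.
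\end{lemma}

Here the unifiers of $f(\vec x)=g(\vec y)$ let us cross a whole $B$-class in one step, so that its size is irrelevant.

\begin{lemma}
\label{lem:exact}
Under the hypotheses of Theorem~\ref{th:ord}, suppose that $L$ mimics $E$ for every $B$-order that respects $K$. Then every rule is redundant in $L$.
\end{lemma}

The reason is that a model of $\Gamma(L,K)$ that refutes redundancy can be turned into a $B$-order for which $L$ is not adequate.

\begin{proof}[Proof of Theorem~\ref{th:ord}]
Let $>$ respect $K$. The ground terms modulo $B$, with this order and with $I_L$ for $\Irr$, form a model of $\Gamma(L,K)$. Hence $\simp_k$ is safe for $I_L$. Lemmas~\ref{lem:sat} and~\ref{lem:totalB} and Theorem~\ref{th:criterion} give item~1, and with it one direction of item~2.

Conversely, let $L$ mimic $E$ for all these orders. By Lemma~\ref{lem:exact}, the finitely many consequences in the first round of $\sat(P(L),L)$ are redundant. For large $k$ they are all discarded, and the run returns $L$.
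\end{proof}

\section{Background theories without a compatible order}
\label{sec:free}

Now let $A$ be any theory with a general unification algorithm. It may be non-regular and may equate a term with a variable. The order need only be compatible with $B\subseteq A$, and $B$ may be empty.

\subsection{Free subterms}

A symbol is \emph{free} if it does not occur in $A$, and a term is \emph{free} if its head is a free symbol. The difficulty is that a subterm of a rule can disappear in an instance. Modulo Exclusive-Or, $x+w$ has normal instances even if $w$ is a redex, because $x$ can cancel $w$. The next lemma removes this difficulty (proof in Appendix~\ref{app:free}).

\begin{lemma}
\label{lem:split}
From a rule $\rho$ one can compute a finite set $\spl(\rho)$ of rules, all instances of $\rho$, with the following property. Every ground instance $f(\vec d)\to e$ of $\rho$ is an instance of some $\rho'\in\spl(\rho)$ by a ground substitution $\tau$ such that, for each free subterm $w$ of a component of $\rho'$, the term $w\tau$ is $A$-equal to a free subterm of one of $\vec d,e$.
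\end{lemma}

Given an order and a set $L$ of rules, a ground free term $u$ is \emph{$L$-reducible} if $u\rhd_Le$ for some ground $e$ with $\overline e<\overline u$.

The role of $\Rn$ is played by a finite, possibly empty set $S$ of rules with free left-hand sides. An \emph{$S$-redex} is a free term that is $A$-equal to $\ell\sigma$ for some $(\ell\to r)\in S$ and some $\sigma$.

\begin{definition}
$S$ is \emph{decreasing} for $>$ if every ground $S$-redex is $S$-reducible.
\end{definition}

For instance, it suffices that each $(\ell\to r)\in S$ meets one of two conditions (see Appendix~\ref{app:free}):
\begin{itemize}
\item[(D1)] all symbols of $\ell$ are free and $>$ respects the rule;
\item[(D2)] $r$ occurs as a strict subterm of $\ell$ with only free symbols above it.
\end{itemize}

\subsection{The procedure}

A run is parametrised by a finite rule set $L\supseteq S$. Let $\sqsubset$ compare terms by size, and then lexicographically in prefix notation. To compute $\simp(\rho,R)$, treat each member of $\spl(\rho)$ as follows.
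\begin{enumerate}
\item If it is an instance of a rule of $R$, or if a component contains an $S$-redex, discard it.
\item Otherwise, look in its components for free subterms $w'\sqsubset w$ with $w\ne_Aw'$, $w\rhd_Lw'$ and $w'\rhd_Lw$. If there are any, replace an occurrence of $w$ by $w'$ and return to step~1.
\item Otherwise, keep it.
\end{enumerate}
This terminates, since each replacement decreases a component for $\sqsubset$ and introduces no new symbol or variable.

The procedure $\genF(E,A,S)$ interleaves, over all such $L$, the runs $\sat(E^\pm\cup L,R_0)$, where $R_0$ is the set of proper rules of $L$. It returns the first result whose rules are all proper.

To describe termination, we adapt the notion of normal form of~\cite{BAF}. A rule is \emph{coherent} if its components contain no $S$-redex and any two $E$-equal free subterms of its components are $A$-equal.

\begin{theorem}
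\label{th:free}
Let $B\subseteq A\subseteq E$, with $E$ non-trivial, and let $A$ have a general unification algorithm. Let $S$ be a finite set of rules with free left-hand sides.
\begin{enumerate}
\item Any output of $\genF(E,A,S)$ mimics $E$ modulo $A$ for every $B$-order for which $S$ is decreasing.
\item The procedure terminates if there is a finite rule set, with proper rules only, that has every coherent rule as an instance.
\item Suppose that $S$ is decreasing for $>$ and that $E$-equal terms without $S$-redexes are $A$-equal. Then the procedure terminates if and only if some rule set mimics $E$ modulo $A$ for $>$. In that case the single run with $L=S\cup\Id$ terminates, and a mimicking set can be read off its result.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:free}. It applies Theorem~\ref{th:criterion} to the terms that, up to $=_A$, have no $L$-reducible subterm.

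\begin{example}
Let $A$ be XORh, or the theory of Abelian groups with a homomorphism. Both have general unification algorithms~\cite{LL11,LL14}. Let the homomorphism $h$ map secret keys to public keys, and let $E$ extend $A$ by
\begin{align*}
\mathsf{dec}(\mathsf{enc}(m,h(k)),k)&=m,\\
\mathsf{dh}(x,h(y))&=\mathsf{dh}(y,h(x)).
\end{align*}
The second equation cannot be oriented. Let $L$ consist of $\Id$ and both equations, read from left to right. Let $S$ contain only the first, which satisfies (D2).

The symbols of $A$ and $\mathsf{enc}$ have only identity rules. So the consequences of $A^\pm$, of $\Id$ and of the first equation are instances of rules of $L$. For the reversed first equation, the output at $\mathsf{dec}$ is $A$-equal either to an $S$-redex or to the instance of $m$. In the latter case the consequence is an instance of the rule chosen for $m$. The second equation gives itself or, as $h$ is injective modulo $A$, an instance of an identity rule.

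All consequences are therefore discarded. The run returns $L$, which mimics $E$ modulo $A$ for every $B$-order.
\end{example}

\section{Discussion}
\label{sec:discussion}

\subsubsection{Completeness for a single order}

One might hope to replace ``every order that respects $K$'' in Theorem~\ref{th:ord} by one given order. This is impossible.

\begin{proposition}
\label{prop:single}
Let $A=B=\emptyset$ and $E=\{\mathsf a(\mathsf a(x))=\mathsf b(x)\}$. No procedure, given a program that decides a $B$-strong order, halts exactly when some rule set mimics $E$ for that order.
\end{proposition}

\begin{proof}
Take $\F=\{\mathsf a,\mathsf b\}$ and a decidable set $X\subseteq\mathbb N$. Compare ground terms by length, then by their name, and then by the innermost letter where they differ. If $j$ letters lie below that letter, let $\mathsf a$ be the smaller one iff $j\in X$. This order is decidable and $B$-strong. For every name $c$, the terms $\mathsf b^nc$ are normal.

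If $X=\emptyset$, the other normal terms are the $\mathsf{ab}^nc$. Then $\Id$, together with $\mathsf{aa}x\to\mathsf bx$ and $\mathsf{ba}x\to\mathsf{ab}x$, mimics $E$.

If $X$ has least element $j$ and $n>j$, the normal form of $\mathsf{ab}^nc$ is $\mathsf b^{n-j}\mathsf{ab}^jc$. The largest common subterm of these two terms is $\mathsf b^jc$. Both sides of a rule have the same variable, so a rule with this instance has more than $n-j$ letters on its left. No finite rule set is adequate.

Now let $X$ be the set of $j$ such that a given Turing machine halts within $j$ steps. A procedure as in the statement would semi-decide non-halting.
\end{proof}

\subsubsection{Limitations and future work}

We have not implemented the procedures. The enumeration of the sets $L$ serves completeness and would have to be guided in practice, except in the situation of Theorem~\ref{th:free}(3).

For $A\ne B$ we do not characterise termination in full. Equations headed by symbols of $A$ are treated soundly, but they cannot be placed in $S$. Whether the exact characterisation of Theorem~\ref{th:ord} extends to background theories such as XORh remains open.

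\onecolumn
\appendices

\section{Proofs of Section~\ref{sec:ord}}
\label{app:ord}

\begin{proof}[Proof of Lemma~\ref{lem:totalB}]
Let $R$ be closed and write $I=I_L$. For $u=f(\vec d)$ with $\vec d$ in $I$, we find $e\in I$ with $u\rhd_Re$ and $e\le u$. We use induction on $u$ along $>$. The induction hypothesis, with a structural induction on $w$, gives:
\begin{quote}
$(\dagger)$ If $\tau$ maps variables into $I$ and $w\tau<u$, then $w$ has a value $e\in I$ under $\tau$ with $e\le w\tau$.
\end{quote}

If $u\in I$, use the identity rule. Otherwise write $u=_BC[\ell\sigma]$ with $(\ell\to r)\in L$, $\ell\sigma>r\sigma$ and $C$ of least size. We choose a rule $\ell'\to r'$ of $L$ and a substitution $\sigma'$ with $u=_B\ell'\sigma'$. If $C$ is empty, take $\ell\to r$ and $\sigma$. Otherwise write $C[\ell\sigma]=g(\vec w)$, and take the identity rule $g(\vec y)\to g(\vec y)$ with $\vec y\sigma'=\vec w$.

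There are $\theta\in\csu_B(f(\vec x)=\ell')$ and a ground $\tau$ such that $\vec x\theta\tau=_B\vec d$, and $y\theta\tau=_By\sigma'$ for all variables $y$ of the rule. Since $I$ is closed under $=_B$ and subterms, $\tau$ maps the variables of $\vec x\theta$ into $I$. Replace the images of all other variables by their normal forms. Now $\tau$ maps into $I$, we have $y\theta\tau\le y\sigma'$, and $u$ is a call of $f(\vec x)\theta$ under $\tau$. By closure, it suffices to find a value $e\in I$ of $r'\theta$ under $\tau$ with $e\le u$.

If $C$ is empty, then $r'\theta\tau\le r\sigma<u$ and $(\dagger)$ applies.

Otherwise let $w_j$ be the argument that contains the hole of $C$. We have $w_j\le u$, and $w_j\ne_Bu$ by the choice of $C$. For $i\ne j$ we have $w_i\le C[r\sigma]<u$. By $(\dagger)$, each $y_i\theta$ has a value $e_i\in I$ with $e_i\le w_i$. As $w_j\notin I$, we get $e_j<w_j$, and so $g(\vec e)<u$. The induction hypothesis for $g(\vec e)$ gives the required value.
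\end{proof}

We use Kruskal's theorem~\cite{Kru} in the following form. In any infinite sequence $t_0,t_1,\dots$ of terms over a finite ranked alphabet, there are $i<j$ such that $t_i$ is obtained from $t_j$ by replacing a subterm by one of its arguments, zero or more times.

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Let $f(\vec u)\to v$ be a rule. Take a model of $\Gamma(L,K)$ and an assignment under which $\vec u$ and $v$ satisfy $\Irr$. Regard the variables of the rule as distinct names, and send all other names to one fixed element. This defines a homomorphism $\varphi$ from ground terms to the model, which is constant on $B$-classes. Choose a $B$-order $>_0$ and put
\[
s\succ t\quad\text{iff}\quad\varphi(s)>\varphi(t),\ \text{ or }\ \varphi(s)=\varphi(t)\text{ and }s>_0t.
\]
This is a strict linear order on ground terms modulo $B$. It is closed under contexts because the operations of the model are strictly increasing, and it respects $K$.

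It is also well founded. Every element of the image of $\varphi$ is the image of a term over $\F$ and a fixed finite set of names. Replacing a subterm by one of its arguments does not increase $\varphi$. By Kruskal's theorem, the image has no infinite descending chain. Hence $\succ$ is a lexicographic combination of two well-founded orders.

So $\succ$ is a $B$-order that respects $K$, and $L$ is adequate for it. From now on, normal forms refer to $\succ$. We claim that
\[
\Irr(\varphi(t))\quad\text{implies}\quad\varphi(t\nf)=\varphi(t).
\]
The proof is by structural induction, and the claim is clear for names. Let $t=g(\vec t)$. The $\varphi(t_i)$ satisfy $\Irr$, so $\varphi(g(\vec t\nf))=\varphi(t)$. Adequacy gives $(\ell\to r)\in L$ and a ground $\sigma$ with $\ell\sigma=_Bg(\vec t\nf)$ and $r\sigma=_Bt\nf$. The last axiom of $\Gamma(L,K)$ yields $\varphi(t)\le\varphi(t\nf)$. The opposite inequality follows from $t\nf\preceq t$.

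Finally, $f(\vec u)=_Ev$, so adequacy gives $(f(\vec\ell)\to r)\in L$ and a ground $\sigma$ with $\vec\ell\sigma=_B\vec u\nf$ and $r\sigma=_Bv\nf$. By the claim, $\varphi(\vec\ell\sigma)=\varphi(\vec u)$ and $\varphi(r\sigma)=\varphi(v)$. Thus one disjunct in the definition of redundancy holds.
\end{proof}

\section{Proofs of Section~\ref{sec:free}}
\label{app:free}

\subsection{Replacing free subterms}

In this subsection, terms may contain additional free symbols.

\begin{lemma}
\label{lem:replace}
Let $\pi$ be a map on terms that fixes variables and names and commutes with the symbols of $A$. Suppose that for each free $g$ we have $\pi(g(\vec t))=c\{\vec z\mapsto\pi(\vec t)\}$, where the term $c$ depends only on $g$ and the $A$-classes of $\vec t$. Then $s=_At$ implies $\pi(s)=_A\pi(t)$.
\end{lemma}

\begin{proof}
The relation ``$s=_At$ and $\pi(s)=_A\pi(t)$'' is a congruence that contains all substitution instances of the equations of $A$.
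\end{proof}

We record three standard consequences.

\begin{itemize}
\item[(F1)] \emph{If $g$ is free and $g(\vec s)=_At$, then some outermost free subterm of $t$ is $g(\vec t)$ with $\vec t=_A\vec s$.} Map the free terms of this form to a fresh name $a$, and all other free terms to another name. Then $a=_A\pi(t)$, so $a$ occurs in $\pi(t)$. In particular, $A$-equal free terms have the same head and $A$-equal arguments.

\item[(F2)] \emph{For every term one can compute an $A$-equal term $t$ that is \textbf{lean}: each free subterm of $t$ is $A$-equal to a free subterm of every $t'=_At$.} Consider the map $\pi$ that replaces the free terms of one $A$-class occurring in $t$ by a fresh variable. Apply such maps as long as one of them satisfies $\pi(t)=_At$. Each step removes an occurrence of a free symbol. If the class were missing from some $t'=_At$, we would have $\pi(t)=_A\pi(t')=t'=_At$. So the final term is lean.

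\item[(F3)] \emph{A term $t$ of least size in its $A$-class has no free subterm that is $A$-equal to a free term with an argument $A$-equal to $t$.} By (F1), that subterm would itself have an argument $A$-equal to $t$.
\end{itemize}

For a ground free term, (F1) gives $\overline{g(\vec t)}\ge g(\overline{t_1},\dots,\overline{t_n})$, so the two are $B$-equal. By (F1) and (F3), $g(\vec t)\ne_At_i$, and hence $\overline{g(\vec t)}>\overline{t_i}$. This shows that (D2) implies $\overline{\ell\sigma}>\overline{r\sigma}$. Under (D1), with $x\overline\sigma=\overline{x\sigma}$, we have $\overline{\ell\sigma}=_B\ell\overline\sigma>r\overline\sigma\ge\overline{r\sigma}$.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The idea is to forbid a subterm from occurring in the components by giving it the components as extra arguments.

\emph{Construction.} Let $\vec u$ be the components of $\rho$, and let $\vec y$ be as many fresh variables. For each free symbol $g$, add a symbol $g'$ with $|\vec y|$ more arguments. For a set $Q$ of occurrences of free symbols in $\vec u$, obtain $\vec u^Q$ by changing $g(\vec s)$ into $g'(\vec s,\vec y)$ at these occurrences. Consider each $Q$ and each $\theta\in\csu_A(\vec y=\vec u^Q)$.

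Call a free term \emph{old} if it is $A$-equal to $p\theta$ for a free subterm $p$ of $\vec u^Q$. Let $\pi$ commute with the heads of old terms, and replace the other free terms by fresh variables, one for each $A$-class. Put $\theta'=\pi\circ\theta$. Then $\pi(p\theta)=p\theta'$ for every subterm $p$ of the system. By Lemma~\ref{lem:replace}, $\theta'$ is a unifier, and each free subterm of $\vec y\theta'$ is $A$-equal to $p\theta'$ for a free subterm $p$ of $\vec u^Q$. Moreover, $\theta$ is an instance of $\theta'$ modulo $A$. So the substitutions $\theta'$ still form a complete set of unifiers.

Let $v_i$ be a lean term $A$-equal to $y_i\theta'$. Each free subterm of $v_i$ is again $A$-equal to some such $p\theta'$. The head of $p$ is not primed. Otherwise $p\theta'$ would have the argument $y_i\theta'=_Av_i$. By leanness it would occur, up to $=_A$, in a term of least size in the class of $v_i$, contrary to (F3). Thus $\vec v$ has no primed symbol.

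Let $\epsilon$ erase primes and extra arguments. By Lemma~\ref{lem:replace},
$\vec v=\epsilon(\vec v)=_A\epsilon(\vec u^Q\theta')=\vec u(\epsilon\circ\theta')$.
So $\vec v$ are the components of an instance of $\rho$, which we put in $\spl(\rho)$.

\emph{Correctness.} Let $\vec c=(\vec d,e)=_A\vec u\sigma$ with $\sigma$ ground. Define a map $\mu$ as in Lemma~\ref{lem:replace} by
\[
\mu(g(\vec t))=
\begin{cases}
g(\mu(\vec t))&\text{if $g(\vec t)$ is $A$-equal to a free subterm of $\vec c$,}\\
g'(\mu(\vec t),\vec c)&\text{otherwise.}
\end{cases}
\]
It fixes all subterms of $\vec c$. Let $Q$ be the set of occurrences in $\vec u$ at which the second case applies in $\vec u\sigma$. Let $\sigma'$ extend $\mu\circ\sigma$ by $\vec y\mapsto\vec c$. Then
$\vec u^Q\sigma'=\mu(\vec u\sigma)=_A\vec c=\vec y\sigma'$.
So $\sigma'=_A\theta'\tau$ on the variables of the system, for one of the $\theta'$ and a ground $\tau$. In particular $\vec v\tau=_A\vec c$.

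Let $w$ be a free subterm of $\vec v$. Then $w\tau=_Ap\sigma'$ for a free subterm $p$ of $\vec u^Q$ with unprimed head. We have $p\sigma'=\mu(p_0\sigma)$ for the corresponding subterm $p_0$ of $\vec u$. Its occurrence is not in $Q$, so $p_0\sigma$ is $A$-equal to a free subterm $c'$ of $\vec c$. Hence $w\tau=_A\mu(c')=c'$. Replacing $\tau$ by $\epsilon\circ\tau$ keeps both conclusions and removes all primes.
\end{proof}

\subsection{Soundness}

Fix a $B$-order and a rule set $L$. Call a ground term \emph{clean} if it has no $L$-reducible subterm, and let $J$ be the set of ground terms that are $A$-equal to a clean term. Normal terms are clean, so $J$ is a domain. By (F1), $L$-reducibility of a free term depends only on its $A$-class. Therefore, if $\vec d$ is in $J$ and $f(\vec d)$ is not $L$-reducible, then $f(\vec d)\in J$.

\begin{lemma}
\label{lem:totalA}
A rule set $R$ that is closed on $J$ under $L$ is total on $J$.
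\end{lemma}

\begin{proof}
Define an algebra $N$ on all ground terms modulo $A$. Put $f^N(\vec d)=f(\vec d)$, with one exception. If $u=f(\vec d)$ is $L$-reducible and there is $e\in J$ with $u\rhd_Re$ and $\overline e<\overline u$, let $f^N(\vec d)$ be one such $e$.

Only free symbols are affected, so $N$ satisfies $A$. The interpretation $t^N$ of a ground term thus depends only on its $A$-class. We have $t^N=_At$ for clean $t$, and hence for all $t\in J$.

We show that $t^N\in J$ and $\overline{t^N}\le t$ for every ground $t$. We use induction along $>$, and on size among $B$-equal terms. This is clear for names. Let $t=f(\vec t)$, $d_i=\overline{t_i^N}$ and $u=f(\vec d)$. By induction, $\vec d$ is in $J$ and $u\le t$. If $u$ is not $L$-reducible, then $t^N=_Au\in J$ and we are done.

Otherwise there are $(f(\vec\ell)\to r)\in L$ and a ground $\sigma$ with $\vec d=_A\vec\ell\sigma$ and $\overline{r\sigma}<\overline u\le t$. The induction hypothesis for $\overline{r\sigma}$ shows that $e=(r\sigma)^N$ is in $J$ and that $\overline e<\overline u$. Under the substitution $x\mapsto(x\sigma)^N$, every term $w$ has the value $(w\sigma)^N$. Since $(\ell_i\sigma)^N=d_i^N=_Ad_i$, the term $u$ is a call of $f(\vec\ell)$, and $e$ is a value of $r$. Closure gives $u\rhd_Re$. So the exception applies to $u$, and the induction is complete.

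For $\vec d$ in $J$ we conclude that $f(\vec d)\rhd_Rf^N(\vec d)=f(\vec d)^N\in J$.
\end{proof}

\begin{lemma}
\label{lem:safe}
If $S\subseteq L$ is decreasing, the function $\simp$ of Section~\ref{sec:free} is safe for $J$.
\end{lemma}

\begin{proof}
Take an instance of $\rho$ with components in $J$. We may assume that they are clean. By Lemma~\ref{lem:split}, it is an instance of some $\rho'\in\spl(\rho)$ by a substitution $\tau$ such that $w\tau$ is not $L$-reducible for any free subterm $w$ of a component. We show that this situation persists.

As $S$ is decreasing, no component of $\rho'$ contains an $S$-redex. So step~1 discards $\rho'$ only if it is an instance of a rule of $R$. In step~2 we have $w\tau\rhd_Lw'\tau$ and $w'\tau\rhd_Lw\tau$, and neither term is $L$-reducible. Hence $\overline{w\tau}=_B\overline{w'\tau}$, that is, $w\tau=_Aw'\tau$. Under $\tau$, the replacement therefore preserves the $A$-classes of the components and creates no new class of free subterms.
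\end{proof}

Lemmas~\ref{lem:sat}, \ref{lem:totalA} and~\ref{lem:safe} and Theorem~\ref{th:criterion} show that the union of the stages of any run is adequate, for every order for which $S$ is decreasing. This proves item~1 of Theorem~\ref{th:free}.

\subsection{Termination}

\begin{proof}[Proof of Theorem~\ref{th:free}, item~2]
Let $R^*$ be the given rule set. Let $L$ consist of $S$, $R^*$ and the rules $g(\vec x)\theta\to\ell\theta$, where $g$ is free, $(\ell\to r)\in R^*$ and $\theta\in\csu_A(g(\vec x)=r)$. For free terms, $w\rhd_{R^*}w'$ then implies both $w\rhd_Lw'$ and $w'\rhd_Lw$.

Suppose that $\simp$ keeps a rule in the run for $L$. Its components contain no $S$-redex. It is not an instance of a rule of $R^*\subseteq R_0$, so it is not coherent. Hence its components have free subterms $w'\sqsubset w$ with $w=_Ew'$ and $w\ne_Aw'$. Choose them with $w$ least for $\sqsubset$.

All subterms of the components of the rule $w\to w'$ are below $w$ for $\sqsubset$, so this rule is coherent. Hence $w\rhd_{R^*}w'$, and step~2 applies, a contradiction. The run therefore returns $R_0$ after one round.
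\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:free}, item~3]
Call a rule \emph{reduced} if its components contain no $S$-redex. Normal terms contain no $S$-redex. If the variables of a reduced rule are read as names, the hypothesis thus makes its components $A$-equal to their normal forms. So
\begin{quote}
$(\ddagger)$ every adequate rule set has every reduced rule as an instance.
\end{quote}
Coherent rules are reduced, so the equivalence follows from items~1 and~2.

Let $R^*$ mimic $E$, and suppose that the run for $L=S\cup\Id$ is infinite. Let $R^\circ$ be the finite set of reduced rules in the sets $\spl(\rho)$ for $\rho\in R^*$. Lemma~\ref{lem:split}, applied to instances with normal components, shows that $R^\circ\cup\Id$ is adequate. The union of the stages is adequate too. By $(\ddagger)$, some stage has all rules of $R^\circ$ as instances, and is therefore adequate. By $(\ddagger)$ again, step~1 discards every rule in the next round, a contradiction.

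The result of this run is finite and adequate, and every rule $\ell\to r$ added to $R_0$ is reduced. Suppose that a variable $z$ occurs in $r$ but not in $\ell$, and let $z'$ be fresh. Then $r$ and $r\{z\mapsto z'\}$ are $E$-equal and have no $S$-redex, so they are $A$-equal. Hence $r=_Ar\{z\mapsto\ell\}$. Substituting $\ell$ for all such $z$ makes the rule proper without changing its instances.
\end{proof}

\section{Proof of Corollary~\ref{cor:compare}}
\label{app:compare}

In case~2, for every order that respects $K$, the normal terms are the ground terms that are irreducible modulo $B$ by the convergent system. So adequacy does not depend on the order, and Theorem~\ref{th:ord} applies.

For case~1 we show that the output of $\CF$ is adequate for every $B$-order that respects $\Rn$. We cannot simply quote \cite[Thm.~5]{CF}, because our orders need not be stable under renaming. The proof there also uses that only finitely many classes lie below a given term, which fails for path orders in general. The following argument needs neither property.

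\subsection{The procedure of Cheval and Fontaine}

Write $E=E'\cup\Rn^=\cup B$. Let $R$ be the final set, before the identity rules are added. Let $H$ be the set of all oriented equations that are present at some time. They all hold in $E$. Since the loop has reached a fixpoint, the following hold.
\begin{itemize}
\item[(H1)] $H$ contains $\Rn$, $E'^\pm$ and $R^\pm$.
\item[(H2)] Let $(\ell_1\to r_1)\in R^\pm\cup B^\pm$ and $(\ell_2\to r_2)\in R$. Let $p$ be a non-variable position of $r_1$, and let $\theta\in\csu_B(r_1|_p=\ell_2)$. Then $H$ contains $\ell_1\theta\to(r_1[r_2]_p)\theta$ and its reverse.
\end{itemize}
A member $s\to t$ is removed only by one of four steps.
\begin{itemize}
\item \textsc{NormR} replaces it by $s\to t'$, where $t$ rewrites to $t'$ by $\Rn$ modulo $B$.
\item \textsc{NormL} replaces it by $s'\to t$ and $t\to s'$, where $s'$ arises by such a step in an argument of $s$.
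\item \textsc{Eq} deletes it if $s=_Bt$.
\item \textsc{Sub} deletes it if, for another current member $s'\to t'$, some context $C$ and some $\mu$, the terms $C[s'\mu]$ and $s$ have the same head and $B$-equal arguments, and $C[t'\mu]=_Bt$.
\end{itemize}
Consider the last removal of a member of $H\setminus R$. The members that replace or subsume it belong to $R$ or are removed later. So we may argue by \emph{backward induction} on the time of last removal.

\subsection{Adequacy for all orders}

Fix a $B$-order that respects $\Rn$. As $B$ has finite classes, strict subterms are strictly smaller. Also, both sides of an equation of $B$ have the same variables, and neither side is a variable unless the equation is $x=x$, which we ignore. If a member of $H$ has a variable as its left-hand side, this variable occurs on the right, so the member has no strictly decreasing instance.

Let $\rhd$ refer to $\Id$ and the members of $R$ with non-variable left-hand side. Define $\nu$ on ground terms, with results taken modulo $B$. Put $\nu(a)=a$ for names, and let $\nu(f(\vec t))$ be the least $e$ with $f(\nu(\vec t))\rhd e$. Then $\nu(t)\le t$ and $\nu(t)=_Et$. Call $t$ \emph{fixed} if $\nu(t)=_Bt$. Normal terms are fixed, and so are subterms of fixed terms. It suffices to prove
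\[
\nu(\ell\sigma)=\nu(r\sigma)\qquad\text{for all }(\ell\to r)\in H\cup B^\pm\text{ and ground }\sigma\text{ with }\ell\sigma\ge r\sigma.\tag{$*$}
\]
Indeed, $\nu$ is then constant on $E$-classes, and $f(\vec t)\rhd\nu(f(\vec t))=f(\vec t)\nf$ for normal $\vec t$.

Fix $u$ and assume $(*)$ whenever $\ell\sigma<u$. On terms below $u$, the map $\nu$ is then invariant under $=_B$ and under non-increasing $H$-steps. Hence $\nu(t)$ is fixed for $t<u$. Moreover, a fixed term below $u$ is not $B$-equal to a term that admits a strictly decreasing $H$-step. We prove $(*)$ for $\ell\sigma=_Bu$.

\emph{Overlaps.} Let $(\ell_1\to r_1)\in R^\pm\cup B^\pm$. Suppose that $r_1\sigma\le u$ is not fixed, while $\sigma$ maps the variables of $r_1$ to fixed terms. An innermost non-fixed subterm $w$ of $r_1\sigma$ lies at a non-variable position $p$ of $r_1$, and $w\rhd\nu(w)$ by a member of $R$. By (H2), $H$ contains, in both directions, an equation with a substitution instance $\ell_1\sigma'\to v$, where
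\[
\sigma'=_B\sigma\qquad\text{and}\qquad v=_Br_1\sigma[\nu(w)]_p<r_1\sigma.
\]

\emph{Step 1: if $w=_Bu$ has fixed arguments and $\nu(w)<u$, then $\nu(w)$ is fixed.} Let $(\ell\to r)\in R$ and $\sigma$ witness $w\rhd\nu(w)$. The variables of $r$ occur in $\ell$, so $\sigma$ maps them to fixed terms. Suppose that $r\sigma$ is not fixed. An overlap then gives a member of $H$ with an instance $w\to v$ such that $v<\nu(w)$.

Such a member cannot be removed by \textsc{Eq}. Nor can it be removed by \textsc{NormL}, or by \textsc{Sub} with a non-empty context, since either would give a strictly decreasing $H$-step in an argument of $w$, modulo $B$. The remaining removals leave a member with the same property. So some member of $R$ has this property, contrary to the definition of $\nu(w)$.

It follows that $\nu(v)=\nu(r_1\sigma)$ in every overlap as above.

\emph{Step 2: strictly decreasing instances of members of $R$.} Suppose that $\sigma$ maps some variable of $\ell$ to a term that is not fixed. Replace $\sigma$ by $\nu\circ\sigma$. This changes neither side of $(*)$ and makes both terms smaller than $u$. The induction hypothesis applies, in one of the two directions.

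Otherwise, note that $\ell\sigma$ is not fixed, because $\ell\sigma\rhd r\sigma<\ell\sigma$. An overlap with $r\to\ell$ links $r\sigma'$ to $v$, and both are below $u$. Hence $\nu(r\sigma)=\nu(v)=\nu(\ell\sigma)$.

\emph{Step 3: strictly decreasing instances $s\sigma>t\sigma$ of the other members of $H$.} We use backward induction. The step \textsc{Eq} cannot occur.
\begin{itemize}
\item For \textsc{NormR}, we have $\nu(s\sigma)=\nu(t'\sigma)$ by backward induction, and $\nu(t'\sigma)=\nu(t\sigma)$ because $t\sigma<u$.
\item For \textsc{NormL}, we have $\nu(s\sigma)=\nu(s'\sigma)$ because the rewritten argument is below $u$. Both $s'\sigma$ and $t\sigma$ are below $u$, so $\nu(s'\sigma)=\nu(t\sigma)$.
\item For \textsc{Sub}, we have $\nu(s\sigma)=\nu(C[s'\mu]\sigma)$ and $\nu(t\sigma)=\nu(C[t'\mu]\sigma)$. The step from $s'\mu\sigma$ to $t'\mu\sigma$ is strictly decreasing. It preserves $\nu$, by the main induction if $C$ is non-empty and by backward induction otherwise.
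\end{itemize}

\emph{Step 4: members of $B^\pm$.} As in Step~2, we may assume that $\sigma$ maps variables to fixed terms. If $\ell\sigma$ and $r\sigma$ are both fixed, $(*)$ is clear. Otherwise, by symmetry, $r\sigma$ is not fixed. An overlap gives a strictly decreasing instance $\ell\sigma'\to v$ of a member of $H$. The arguments of $\ell\sigma$ and $\ell\sigma'$ are $B$-equal and below $u$. So Steps~2 and~3 give
$\nu(\ell\sigma)=\nu(\ell\sigma')=\nu(v)=\nu(r\sigma)$.

Thus $\nu$ is constant on the $B$-class of $u$. This also settles the instances of members of $H$ with $\ell\sigma=_Br\sigma$, and completes the proof of $(*)$.

The output, less the members with a variable on the left, therefore mimics $E$ for every $B$-order that respects $K$. By Theorem~\ref{th:ord}, $\genO$ terminates.\qed

\end{document}
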